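# Adaptive Suppression of Matched White Noise Under Unknown Input Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

We study smooth control-affine systems that have a smooth global control Lyapunov function in the absence of uncertainty. Unknown parameters, disturbances and Stratonovich white noise enter through the input channels. The parameters, the disturbances, the noise covariance and the input coefficients are bounded and time-varying, and the input coefficients are positive and bounded away from zero. None of the bounds is known. For every such system we construct a smooth state feedback with a single adaptive gain. It keeps all moments of the state, the gain and the input bounded, and it almost surely brings the long-run average of the squared state norm below an assigned level. The main tool is a reshaping of the Lyapunov function that works for arbitrary input vector fields. The same tool shows that smooth global stabilizability implies noise-to-state stabilizability with respect to matched Stratonovich noise. Two negative results complement the design. With two inputs, every damping feedback built on a given control Lyapunov function can fail, whatever its gains. Moreover, already for the scalar integrator, no locally Lipschitz finite-dimensional controller that keeps the closed loop bounded in probability can assign the residual pointwise in time.

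**Keywords:** Robust Adaptive Control, Stochastic Nonlinear Systems, Matching Condition, Control Lyapunov Function, Noise-to-State Stability.

## 1. Introduction

A central goal of robust adaptive control is to bring the plant state to a prescribed small level without knowing the size of the uncertainty and without letting the adaptive gain drift. The Deadzone-Adapted Disturbance Suppression (DADS) scheme of Karafyllis and Krstic [9] reaches this goal by combining nonlinear damping with a gain that grows only outside a deadzone, as in $\lambda$-tracking [6]. In [10] they treat every smoothly stabilizable control-affine system with matched uncertainty, when only the signs of the time-varying input coefficients are known. Extensions to partial-state feedback and to strict-feedback systems appear in [8, 11]. All these results require bounded disturbances, which excludes white noise.

For white noise, Lyapunov-based design starts from a *stochastic* control Lyapunov function (see [5, 14]). Such a function must satisfy a condition on its second derivatives. It is usually either postulated or built by backstepping (see [2, 18] and the recent work [16]). Pan and Başar [18] make a long-run average cost arbitrarily small for strict-feedback systems with a known model. Deng, Krstic and Williams [3] allow an unknown covariance. They obtain noise-to-state stability, with a residual that grows with the covariance, and adaptive regulation when the noise vanishes at the equilibrium. Adaptive regulation of linear systems under noise of unknown intensity is studied in [15]. We know of no result that reaches the generality of [10], where an ordinary Control Lyapunov Function (CLF) $V$ is all that is available.

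The difficulty is the second-order term of Itô's formula. It does not contain the factor $L_gV$, even when the noise is matched, so damping cannot dominate it. This is a real obstruction. When the input vector fields do not commute, a feedback that opposes the noise can turn it into a steady drift along their Lie bracket. Related effects are known for approximations of stochastic differential equations [20] and for the Brownian gyrator [4]. In Section 3 we give a system on which this drift defeats the feedback of [10] for every choice of the gains and of the update law.

We remove the obstruction by changing the Lyapunov function. We prove that the second derivatives of any smooth function along the input directions can be pushed below any positive tolerance on the set $\{L_gV=0\}$, without changing this set or the gradient on it. No rank, involutivity or convexity condition is needed. The quartic Lyapunov functions of Deng and Krstic [2] serve a similar purpose for strict-feedback systems.

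Theorem 1 uses this construction to suppress matched Stratonovich noise of unknown intensity, on time average and without drift, for the whole class of systems in [10]. Theorem 2 is a white-noise counterpart of Sontag's theorem [19] that smooth stabilizability implies input-to-state stabilizability. Theorem 3 shows that the time average in Theorem 1 cannot be removed.

The paper is organized as follows. The notions that we use are collected below. Section 2 states and discusses the three theorems, Section 3 presents two examples, and Section 4 contains the proofs.

**Notation and Basic Notions.**

* A prime denotes transposition. The Euclidean norm of a vector and the Frobenius norm of a matrix are denoted by $|\cdot|$, and the operator norm by $\|\cdot\|$. We set $s^+=\max(s,0)$. Smooth means $C^\infty$.

* For a vector field $g$ we write $L_gU=\nabla U\,g$. When a family $g_1,\dots,g_m$ is given, we set
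$$L_gU=(L_{g_1}U,\dots,L_{g_m}U)',\qquad H_U=\big(L_{g_i}L_{g_j}U\big)_{i,j=1}^m,\qquad Z_U=\{L_gU=0\}.$$
The matrix $H_U$ is in general not symmetric.

* By $w$ we denote a standard Brownian motion on a filtered probability space that satisfies the usual conditions. All processes are progressively measurable. Standard facts of stochastic calculus are taken from [12].

<u>Stochastic Systems:</u> Let $\Sigma$ be a bounded matrix-valued process and let $M(t)=\int_0^t\Sigma\,dw\in\mathbb R^q$. We consider Stratonovich equations
$$dx=F(t,x)\,dt+\sum_{l=1}^q h_l(x)\circ dM_l ,$$
where the $h_l$ are smooth and the random drift $F$ is locally bounded and locally Lipschitz in $x$, uniformly in the other variables. Such an equation has a unique maximal solution. For smooth $\Psi$, Itô's formula reads $d\Psi=\mathcal L\Psi\,dt+\sum_l L_{h_l}\Psi\,dM_l$, where
$$\mathcal L\Psi=\nabla\Psi\,F+\frac12\sum_{k,l=1}^q(\Sigma\Sigma')_{kl}\,L_{h_k}L_{h_l}\Psi. \tag{1.1}$$

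Suppose that the solution stays in a closed set on which $\Psi\ge0$ and $\mathcal L\Psi\le-a\Psi+c$, with constants $a>0$, $c\ge0$. If the sublevel sets of $\Psi$ in that set are compact, then the solution is global. Whenever the solution is global,
$$\mathbb E\,\Psi(x(t))\le e^{-at}\Psi(x(0))+c/a\quad\text{for all }t\ge0. \tag{1.2}$$
Both facts follow by applying Itô's formula to $e^{at}\Psi$ up to exit times from compact sets (see [13]).

## 2. Main Results

We study the systems of [10] with white noise added to the disturbance:
$$dy=\Big(f(y)+\sum_{i=1}^m g_i(y)\big(b_iu_i+\varphi_i'(y)\theta+A_i'(y)d\big)\Big)dt+\sum_{i=1}^m g_i(y)A_i'(y)\circ dM,\qquad dM=\Sigma\,dw. \tag{2.1}$$
Here $y\in\mathbb R^n$ is the measured state and $u\in\mathbb R^m$ is the input. The mappings $f,g_i:\mathbb R^n\to\mathbb R^n$, $\varphi_i:\mathbb R^n\to\mathbb R^p$ and $A_i:\mathbb R^n\to\mathbb R^q$ are smooth and known.

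An *uncertainty of size* $\mu\ge1$ is a collection of bounded processes $(\theta,d,\Sigma,b)$ such that, almost surely,
$$|\theta(t)|\le\mu,\quad |d(t)|\le\mu,\quad |\Sigma(t)|^2\le\mu,\quad b_i(t)\ge1/\mu\qquad\text{for all }t\ge0,\ i=1,\dots,m. \tag{2.2}$$
These processes may vary arbitrarily fast and may depend on the past of the noise. The controller knows neither $\mu$ nor an upper bound for $b$.

**Assumption (A):** *There exists a smooth, positive definite and radially unbounded function $V:\mathbb R^n\to[0,+\infty)$ such that $L_fV(y)<0$ for all $y\in Z_V\setminus\{0\}$.*

**Remark 1:** This is Artstein's CLF condition [1] for the system without uncertainty, and it does not involve the noise. It is implied by Assumption (A) of [10]. In particular, it holds whenever the origin of $\dot y=f(y)+\sum_i g_i(y)u_i$ can be globally asymptotically stabilized by a smooth feedback.

We use the dynamic feedback law
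$$u_i=-r(y,z)\,L_{g_i}U(y,z),\qquad i=1,\dots,m, \tag{2.3}$$
$$\dot z=\Gamma\Big(|y|^2-\varepsilon+\frac{\varepsilon}{z}\Big),\qquad z\ge1, \tag{2.4}$$
where the Lie derivatives act on $y$. It differs from DADS in two ways. First, $z$ adjusts the shape of the Lyapunov function $U$ as well as the gain $r$. Second, $z$ can decrease when the state is small. Enforcing a time-average constraint by keeping such an integrator stable is the virtual queue idea of [17].

**Theorem 1:** *Suppose that Assumption (A) holds and let $\varepsilon,\Gamma>0$ be given. Then there exist smooth functions $U$ and $r>0$ on $\mathbb R^n\times(0,+\infty)$, a smooth, positive definite and radially unbounded function $W$ on $\mathbb R^n$, a continuous function $\rho$ and finite constants $R(\ell,\mu)$ with the following property. For every $\mu\ge1$, every uncertainty of size $\mu$ and every $(y_0,z_0)\in\mathbb R^n\times[1,+\infty)$, the solution of (2.1), (2.3), (2.4) that starts at $(y_0,z_0)$ is global and satisfies*
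$$\limsup_{t\to+\infty}\frac1t\int_0^t|y(s)|^2ds\le\varepsilon\quad\text{almost surely.} \tag{2.5}$$
*Moreover, for all $t\ge0$ and $\ell\ge1$,*
$$\mathbb E\,W(y(t))\le e^{-t}W(y_0)+\mu^3+\varepsilon+4, \tag{2.6}$$
$$\Big(\mathbb E\big(|y(t)|+z(t)+|u(t)|\big)^\ell\Big)^{1/\ell}\le e^{-\varepsilon t}\rho(y_0,z_0)+R(\ell,\mu). \tag{2.7}$$

**Remark 2: (a)** The three estimates correspond to the three guarantees of [10]. Estimate (2.5) assigns a residual that does not depend on the uncertainty. Estimate (2.6) bounds the transient uniformly in the initial gain. Estimate (2.7) excludes drift of the state, the gain and the input.

**(b)** Integration of (2.4) gives, along every sample path,
$$\frac1T\int_t^{t+T}|y(s)|^2ds\le\varepsilon+\frac{z(t+T)}{\Gamma T}\qquad\text{for all }t\ge0,\ T>0. \tag{2.8}$$
Hence the mean square of the state over a moving window of length $T$ is asymptotically at most $\varepsilon+R(1,\mu)/(\Gamma T)$.

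**(c)** The Stratonovich interpretation makes the matching condition independent of coordinates, and it is the usual model for wide-band physical noise (see [22]). Theorem 1 is false for general Itô noise. Indeed, let $J$ be the planar rotation by a right angle. The Itô equation $dy=-y\,dt+Jy\,(u\,dt+\sigma\,dw)$ gives $d|y|^2=(\sigma^2-2)|y|^2dt$ for every input.

**(d)** The function $U$ is built by iterating an explicit formula, finitely many times on each compact set. Unlike [10], we do not obtain a single closed formula for general systems.

Our second result concerns static feedback when $\theta=0$ and $b_i=1$. Here the residual vanishes together with the disturbance and the noise.

**Theorem 2:** *Suppose that a smooth feedback globally asymptotically stabilizes the origin of $\dot y=f(y)+\sum_ig_i(y)u_i$. Then there exist a smooth feedback $u=\tilde k(y)$, a smooth, positive definite and radially unbounded function $V$ and a constant $C>0$ with the following property. If $\theta\equiv0$, $b_i\equiv1$, $|d|\le\beta$ and $|\Sigma|^2\le\beta$ for some constant $\beta\ge0$, then every solution of (2.1) with $u=\tilde k(y)$ is global and satisfies*
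$$\mathbb E\,V(y(t))\le3e^{-t/3}V(y(0))+C(\beta+\beta^2)\qquad\text{for all }t\ge0. \tag{2.9}$$

By Markov's inequality, (2.9) implies noise-to-state stability in the sense of [3].

For bounded disturbances, DADS assigns the limit superior of the state, which is stronger than assigning its time average. The last theorem shows that under white noise this is incompatible with the absence of drift, even if smallness is required only in probability.

**Theorem 3:** *Consider the scalar plant and the controller*
$$dy=(u+d)\,dt+dw,\qquad u=k(y,\zeta),\qquad\dot\zeta=h(y,\zeta),\qquad\zeta\in\mathbb R^N, \tag{2.10}$$
*where $k$ and $h$ are locally Lipschitz on $\mathbb R\times\mathbb R^N$. Fix an initial condition. Suppose that for $d\equiv0$ the solution is global and bounded in probability, i.e., $\sup_{t\ge0}\mathbb P(|(y(t),\zeta(t))|>c)\to0$ as $c\to+\infty$. Then for every $K>0$ and $\delta\in(0,1)$ there exists a bounded deterministic disturbance $d$ such that*
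$$\limsup_{t\to+\infty}\mathbb P\big(|y(t)|>K\big)\ge1-\delta. \tag{2.11}$$
*In particular, no bound for $\limsup_{t\to+\infty}\mathbb E\,y^2(t)$ is valid for all bounded disturbances.*

## 3. Examples

<u>Example 1: the uncertain double integrator.</u> We add noise to the example of [10]:
$$dy_1=y_2\,dt,\qquad dy_2=(\theta_1y_1+\theta_2y_2+bu+d)\,dt+\Sigma\,dw .$$
Here a quartic function in the style of [2] gives an explicit design. Set $s=y_1+y_2$ and use (2.4) with
$$u=-z(1+|y|^2)s.$$
Let $U=3y_1^2+s^4$ and $D=z(1+|y|^2)s^4/\mu$. Using $|y|^2\le3y_1^2+2s^2$, (2.2) and Young's inequality, we get
$$\begin{aligned}\mathcal LU&\le-|y|^2-y_1^2+13\mu s^2+9\mu|s|^3\sqrt{1+|y|^2}-4D\\&\le-|y|^2-y_1^2+34\mu^3s^2-3D\;\le\;-|y|^2-y_1^2-2D+289\mu^7/z .\end{aligned}$$
For $\kappa=1/(16\mu^2)$ we have $8\kappa|\Sigma|^2s^6\le D$. Hence $\Psi=\exp(\kappa(U+z/\Gamma))$ satisfies
$$\mathcal L\Psi\le\kappa\Psi\Big(-y_1^2-\frac{s^4}{\mu}-\varepsilon+\frac{289\mu^7+\varepsilon}{z}\Big).$$
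The bracket is at most $-\varepsilon/2$ outside a compact subset of $\{z\ge1\}$. By (1.2), all moments of $y$, $z$ and $u$ are bounded. Estimate (2.5) then follows as in Step 4 of the proof of Theorem 1.

<u>Example 2: a given CLF can fail for every gain.</u> Consider (2.1) with $n=3$, $m=2$, $\varphi_i=0$, $d=0$, $A_1=1$, $A_2=2$, a constant scalar $\Sigma=\sigma$, and
$$f=(0,0,-\tanh y_3)',\qquad g_1=(1,0,-y_1)',\qquad g_2=(-1,1,0)'.$$
The function $V=\frac12(y_1^2+y_2^2)+\ln\cosh y_3$ satisfies Assumption (A), because
$$L_fV=-\tanh^2y_3,\qquad L_{g_1}V=(1-\tanh y_3)\,y_1,\qquad L_{g_2}V=y_2-y_1 .$$
The function $V+V^2$ satisfies the assumptions of [10], with $Q=(1+2V)\tanh^2y_3+y_1^2+(y_2-y_1)^2$. Therefore DADS suppresses every bounded matched disturbance in this system.

Now let $u_i=-r_i(t)L_{g_i}V$, where $r_1,r_2\ge0$ are *arbitrary* processes for which the solution is global. This covers the feedback of [10] built on $V+V^2$, with any update law. The Itô form of the third equation is
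$$dy_3=\Big(\frac{\sigma^2}{2}-\tanh y_3-b_1y_1u_1\Big)dt-\sigma y_1\,dw .$$
Since $y_1u_1\le0$, we obtain
$$y_3(t)\ge y_3(0)+\Big(\frac{\sigma^2}2-1\Big)t-\sigma\int_0^ty_1\,dw .$$
The stochastic integral is a time-changed Brownian motion, so almost surely it either converges or returns to zero at arbitrarily large times. Thus for $\sigma^2>2$,
$$\limsup_{t\to+\infty}\frac{y_3(t)}{t}\ge\frac{\sigma^2}2-1>0\quad\text{almost surely.}$$
Also $\sup_t\mathbb E|y(t)|^2=+\infty$, since otherwise the integral would have zero mean and $\mathbb E\,y_3(t)$ would tend to $+\infty$. The state escapes along the $y_3$-axis, which is the direction of $[g_1,g_2]$.

Theorem 1 nevertheless applies to this system. To see what a suitable Lyapunov function looks like, set $x_1=y_1+y_2$, $x_2=y_2$, $x_3=y_3+\frac12y_1(y_1+y_2)$ and $U=(x_1^2+x_2^2)^2+x_3^2$. Then
$$L_gU=4(x_1^2+x_2^2)\begin{pmatrix}x_1\\x_2\end{pmatrix}+x_3\begin{pmatrix}x_2\\-x_1\end{pmatrix}.$$
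The function $U$ is a CLF and $Z_U$ is the $y_3$-axis. On this axis $H_U$ is antisymmetric, so the second-order term of (1.1) vanishes there. Near the axis, a feedback along $-L_gU$ makes the state circulate in the sense that reduces $|x_3|$.

## 4. Proofs of Main Results

The proofs of Theorems 1 and 2 rest on two lemmas. In the first one it is essential that the symmetric part of $H$ is bounded only from above.

**Lemma 1:** *Let $c\ge0$ and let $H\in\mathbb R^{m\times m}$ satisfy $\|H-H'\|\le c$ and $v'Hv\le c|v|^2$ for all $v\in\mathbb R^m$. Set $G=(I+H'H)^{-1}$. Then every unit vector $v$ satisfies*
$$v'Hv\le(2+2c)\sqrt{v'HGH'v}. \tag{4.1}$$

**Proof:** Let $v_0=(I+HH')^{-1}v$ and $v_1=v-v_0=HH'v_0$, so that $|v_0|\le1$. Since $HGH'=HH'(I+HH')^{-1}$, the number $a=\sqrt{v'HGH'v}$ satisfies $a\le1$ and
$$a^2=v'v_1=|v_1|^2+|H'v_0|^2 .$$
Therefore
$$v'Hv=(H'v_0)'v+v_1'H'v_0+v_1'(H-H')v_0+v_1'Hv_1\le a+a^2+ca+ca^2\le(2+2c)a .$$
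The proof is complete. ◁

**Lemma 2 (flattening):** *Let $g_1,\dots,g_m$ be smooth vector fields on an open set $\Omega\subseteq\mathbb R^N$. Let $V:\Omega\to\mathbb R$ be smooth and let $\eta:\Omega\to(0,+\infty)$ be continuous. Let $S\subseteq O\subseteq\Omega$, where $S$ is closed in $\Omega$ and $O$ is open. Then there exists a smooth function $U:\Omega\to\mathbb R$ such that:*

*(i) $|U-V|\le\eta$ on $\Omega$, and $U=V$ on a neighborhood of $\Omega\setminus O$;*

*(ii) $Z_U=Z_V$, and $\nabla U=\nabla V$ on this set;*

*(iii) $v'H_U(x)v\le\eta(x)|v|^2$ for all $x\in Z_V\cap S$ and $v\in\mathbb R^m$.*

**Proof:** <u>*Step 1: one modification.*</u> Let $U$ be any smooth function on $\Omega$ and let $\chi:\Omega\to[0,1]$ be smooth with compact support. Set
$$\xi=L_gU,\qquad H=H_U,\qquad G=(I+H'H)^{-1},\qquad s=\xi'G\xi .$$
For $\delta>0$ define the smooth function
$$\tilde U=U-\frac12\chi\,\psi(s),\qquad\psi(s)=\frac{\delta s}{\delta+s}. \tag{4.2}$$
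Clearly $|\tilde U-U|\le\delta\chi$. The derivative $\psi_s$ of $\psi$ satisfies
$$0\le\psi_s(s)\le1,\qquad s\,\psi_s(s)\le\psi(s)\le\sqrt{\delta s}\qquad\text{for }s\ge0. \tag{4.3}$$
Since $L_{g_i}\xi_j=H_{ij}$, we have
$$L_g\tilde U=\xi-\chi\,\psi_s(s)\,HG\xi-e,\qquad e_i=\frac12\chi\,\psi_s(s)\,\xi'(L_{g_i}G)\xi+\frac12\psi(s)\,L_{g_i}\chi .$$

On the support of $\chi$ we have $s\le|\xi|^2\le C_1s$ for some constant $C_1$. Hence (4.3) gives $|e|\le C_2\sqrt\delta\,|\xi|$, with $C_2$ independent of $\delta$. The singular values of $HG$ have the form $\sigma/(1+\sigma^2)$, so $\|HG\|\le1/2$. Thus, for all sufficiently small $\delta$,
$$|L_g\tilde U-\xi|\le\tfrac34|\xi|\quad\text{on }\Omega,$$
and consequently $Z_{\tilde U}=Z_U$.

We can also write $\tilde U-U=-\frac12\xi'\tilde G\xi$, where $\tilde G=\chi\delta(\delta+s)^{-1}G$ is smooth, symmetric and equal to $\chi G$ on $Z_U$. Differentiating at points where $\xi=0$, we get
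$$\nabla\tilde U=\nabla U,\qquad H_{\tilde U}=H-\chi\,HGH'\qquad\text{on }Z_U. \tag{4.4}$$
The matrix $HGH'$ is symmetric and positive semidefinite. So on $Z_U$ the modification leaves $H-H'$ unchanged and does not increase $v'Hv$ for any $v$.

<u>*Step 2: iteration.*</u> Choose smooth functions $\chi_j:\Omega\to[0,1]$, $j=1,2,\dots$, whose supports are compact, contained in $O$ and locally finite in $\Omega$, and such that the non-empty compact sets $K_j=\{\chi_j=1\}$ cover $S$. Set
$$c_j=2\max_{K_j}\|H_V\|,\qquad\eta_j=\min_{K_j}\eta,$$
and fix integers $N_j\ge c_j(2+2c_j)^2/\eta_j^2$.

Starting from $V$, apply (4.2) $N_1$ times with $\chi_1$, then $N_2$ times with $\chi_2$, and so on. At the $k$-th modification overall, take $\delta$ so small that Step 1 applies and the function changes by at most $2^{-k}\eta$. Every point has a neighborhood on which only finitely many modifications act. The limit $U$ is therefore smooth and satisfies (i) and (ii).

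To prove (iii), fix $x\in Z_V\cap K_j$ and a unit vector $v$. By (4.4), the matrix $H$ at $x$ satisfies the hypotheses of Lemma 1 with $c=c_j$ at every stage, and $v'Hv$ never increases. Suppose that $v'H_U(x)v>\eta_j$. Then $v'Hv>\eta_j$ at every stage. By (4.1) and (4.4), each of the $N_j$ modifications with $\chi_j$ lowers $v'Hv$ by at least $\eta_j^2/(2+2c_j)^2$. The total decrease is at least $c_j$, which gives $v'H_U(x)v\le0$, a contradiction. Hence $v'H_U(x)v\le\eta_j\le\eta(x)$. The proof is complete. ◁

We next record how property (iii) controls the noise term. Let $A(y)$ be the $m\times q$ matrix with rows $A_i'(y)$. The noise vector fields of (2.1) are $h_l=\sum_iA_{il}g_i$. For a smooth function $U$ with $\xi=L_gU$ we have
$$L_{h_l}U=(A'\xi)_l,\qquad L_{h_k}L_{h_l}U=(A'H_UA)_{kl}+\sum_j\xi_j\,L_{h_k}A_{jl}.$$
Define the continuous, non-negative function
$$\Lambda_U=\max_{|v|\le1}\sum_{k,l}v_kv_l\,L_{h_k}L_{h_l}U .$$
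The second-order term of $\mathcal LU$ in (1.1) is at most $|\Sigma|^2\Lambda_U$. Moreover,
$$\Lambda_U\le\eta|A|^2\quad\text{at every point of }Z_U\text{ where }v'H_Uv\le\eta|v|^2\text{ for all }v. \tag{4.5}$$

**Proof of Theorem 1:** <u>*Step 1: rescaling the CLF.*</u> Choose $s_0>0$ such that $V(y)\le s_0$ implies $|y|^2\le\varepsilon/8$. On the closed set $Z_V\cap\{V\ge s_0\}$ the function $L_fV$ is negative and the sublevel sets of $V$ are compact. Hence there exists a smooth function $\gamma:\mathbb R\to[1,+\infty)$ such that
$$\gamma(V(y))\,L_fV(y)\le-1-8|y|^2/\varepsilon\quad\text{on this set.}$$
Define
$$\Phi(s)=\frac\varepsilon8\exp\Big(\int_{s_0}^s\gamma(\tau)\,d\tau\Big),\qquad W=\Phi(V)-\Phi(0).$$
The function $W$ is smooth, positive definite and radially unbounded, and $Z_W=Z_V$.

At points of $Z_V$ with $V\ge s_0$ we have $\Phi(V)\ge\varepsilon/8$, and so $L_fW\le-W-|y|^2$. At the other points of $Z_V$ we have $L_fW\le0$ and $W+|y|^2\le\varepsilon/4$. Thus
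$$L_fW\le-W-|y|^2+\varepsilon/4\quad\text{on }Z_V. \tag{4.6}$$

<u>*Step 2: the controller.*</u> Regard $W$ as a function, and $(g_i,0)$ as vector fields, on $\Omega=\mathbb R^n\times(0,+\infty)$. Apply Lemma 2 to $W$ with $S=O=\Omega$ and
$$\eta(y,z)=\frac1{2(1+z)(1+|A(y)|^2)}.$$
Let $U$ be the resulting function and set $\xi=L_gU$. Then $|U-W|\le1$, and $\xi$ vanishes exactly on $Z=Z_V\times(0,+\infty)$. Define the continuous function
$$P=\Big(L_fU+\Gamma\frac{\partial U}{\partial z}\Big(|y|^2-\varepsilon+\frac\varepsilon z\Big)+W+|y|^2-\frac\varepsilon4\Big)^++\Big|\sum_i\xi_i\varphi_i\Big|+|A'\xi|+\Lambda_U .$$

On $Z$ we have $L_fU=L_fW$ and $\partial U/\partial z=0$. By (4.5) and (4.6), $P\le\eta|A|^2<1/(2z)$ on $Z$. Therefore $P_1=(P-1/(2z))^+$ vanishes on a neighborhood of $Z$. The function $zP_1^2/|\xi|^2$, extended by zero to $Z$, is continuous on $\Omega$ and so has a smooth positive majorant $r_0$. Thus
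$$r_0|\xi|^2\ge zP_1^2\quad\text{on }\Omega. \tag{4.7}$$

A further term in the gain will provide the moment bounds. Let $\mathcal X=\mathbb R^n\times[1,+\infty)$ and
$$Y=U+z/\Gamma+2\ge1 .$$
The sublevel sets of $Y$ in $\mathcal X$ are compact. Hence there exists a smooth non-decreasing function $B:[0,+\infty)\to[1,+\infty)$ such that
$$|y|+z+\big(r_0+Y|A|^2\big)|\xi|\le B(Y)\quad\text{on }\mathcal X. \tag{4.8}$$
Set $\lambda(s)=e^{-s}/B(s)$ and $\nu(s)=\int_s^{+\infty}\lambda(\tau)\,d\tau$. Then $\lambda$ is decreasing and
$$0<\nu\le\lambda\le1/B\le1. \tag{4.9}$$
We define the gain in (2.3) by
$$r=r_0+\frac{Y|A|^2}{\nu(Y)}. \tag{4.10}$$
None of these choices depends on $\mu$. It follows from (4.8), (4.9) and (4.10) that
$$|y|+z+|u|\le\frac{B(Y)}{\nu(Y)}\le\nu(Y)^{-2}\quad\text{on }\mathcal X. \tag{4.11}$$

<u>*Step 3: the moment estimates.*</u> Fix an uncertainty of size $\mu$. The right-hand side of (2.4) is positive for $0<z<1$, so the solution stays in $\mathcal X$. By (1.1), (2.2) and the definition of $P$,
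$$\mathcal LU\le-W-|y|^2+\frac\varepsilon4+\mu P-\frac r\mu|\xi|^2 .$$
Young's inequality and (4.7) give
$$\mu P\le\frac\mu{2z}+\mu P_1\le\frac\mu{2z}+\frac{\mu^3}{4z}+\frac{zP_1^2}\mu\le\frac{\mu^3}z+\frac{r_0}\mu|\xi|^2 .$$
Using (4.10), we obtain
$$\mathcal LU\le-W-|y|^2+\frac\varepsilon4+\frac{\mu^3}z-\frac{Y|A|^2|\xi|^2}{\mu\,\nu(Y)}. \tag{4.12}$$
Adding $\dot z/\Gamma$ cancels the term $|y|^2$:
$$\mathcal LY\le-W-\frac{3\varepsilon}4+\frac{\mu^3+\varepsilon}z-\frac{Y|A|^2|\xi|^2}{\mu\,\nu(Y)}. \tag{4.13}$$

Fix $\ell\ge1$, and let $\phi=\nu^{-2\ell}$ and $\Psi=\phi(Y)$. By (4.9) and the monotonicity of $\lambda$, the derivatives of $\phi$ satisfy
$$\phi_s=2\ell\,\frac\lambda\nu\,\phi\ge2\ell\phi,\qquad\frac{\phi_{ss}}{\phi_s}=\frac{\lambda_s}\lambda+(2\ell+1)\frac\lambda\nu\le\frac{2\ell+1}\nu .$$
The quadratic variation of $Y$ grows at the rate $|\Sigma'A'\xi|^2\le\mu|A|^2|\xi|^2$. Hence (4.13) gives
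$$\mathcal L\Psi\le\phi_s(Y)\left(-W-\frac{3\varepsilon}4+\frac{\mu^3+\varepsilon}z+\frac{|A|^2|\xi|^2}{\mu\,\nu(Y)}\Big(\frac{(2\ell+1)\mu^2}2-Y\Big)\right). \tag{4.14}$$

Since $Y\le W+z/\Gamma+3$, there exists $Y^*=Y^*(\ell,\mu)\ge(2\ell+1)\mu^2/2$ such that $Y\ge Y^*$ implies
$$W\ge\mu^3+\varepsilon\qquad\text{or}\qquad z\ge4(\mu^3+\varepsilon)/\varepsilon .$$
In both cases the large bracket in (4.14) is at most $-\varepsilon/2$, and so $\mathcal L\Psi\le-\ell\varepsilon\Psi$. On the compact set $\mathcal X\cap\{Y\le Y^*\}$, both $\Psi$ and the right-hand side of (4.14) are bounded. Therefore
$$\mathcal L\Psi\le-\ell\varepsilon\Psi+c(\ell,\mu)\quad\text{on }\mathcal X$$
for some constant $c(\ell,\mu)\ge0$.

The sublevel sets of $\Psi$ in $\mathcal X$ are compact, so the solution is global. By (1.2) and (4.11), estimate (2.7) holds with $\rho=\nu(Y)^{-2}$ and $R(\ell,\mu)=\big(c(\ell,\mu)/(\ell\varepsilon)\big)^{1/\ell}$.

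Next, $W\le U+1\le W+2$ and (4.12) give
$$\mathcal L(U+1)\le-(U+1)+\mu^3+\varepsilon+2\quad\text{on }\mathcal X .$$
Estimate (2.6) follows from (1.2).

<u>*Step 4: the time average.*</u> By (2.7), $\sup_t\mathbb E\,z^2(t)<+\infty$. Hence $\mathbb E\sum_{j\ge1}(z(j)/j)^2<+\infty$, and $z(j)/j\to0$ almost surely along the integers. By (2.8),
$$\frac1t\int_0^t|y(s)|^2ds\le\frac{\lceil t\rceil}t\Big(\varepsilon+\frac{z(\lceil t\rceil)}{\Gamma\lceil t\rceil}\Big).$$
Letting $t\to+\infty$ gives (2.5). The proof is complete. ◁

**Proof of Theorem 2:** Let $k$ be the given smooth feedback and let $\tilde f=f+\sum_ig_ik_i$. By the converse Lyapunov theorem (see [21]), there exists a smooth, positive definite and radially unbounded function $V$ with $L_{\tilde f}V\le-V$ on $\mathbb R^n$. Apply Lemma 2 with
$$\Omega=\mathbb R^n,\qquad S=\{V\ge2\},\qquad O=\{V>1\},\qquad\eta=\frac1{2(1+|A|^2)} .$$
Let $U$ be the resulting function and let $\xi=L_gU$. Property (i) gives $V/2\le U\le3V/2$.

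The function $P_0=(L_{\tilde f}U+V/2)^+$ vanishes near the origin, where $U=V$. At every other point of $Z_V$, property (ii) gives $L_{\tilde f}U+V/2\le-V/2<0$. So $P_0$ vanishes on a neighborhood of $Z_V$.

By (4.5) and the compactness of $\{V\le2\}$, there exists $C_0>0$ with $\Lambda_U<C_0$ on $Z_V$. So $P_1=(|A'\xi|+\Lambda_U-C_0)^+$ also vanishes on a neighborhood of $Z_V$.

As for (4.7), there exists a smooth function $r>0$ with $r|\xi|^2\ge P_0+P_1^2$. For the smooth feedback $\tilde k=k-r\xi$ we get
$$\mathcal LU\le-\frac V2+P_0+\beta(C_0+P_1)-P_0-P_1^2\le-\frac U3+C_0\beta+\frac{\beta^2}4 .$$
The solution is therefore global, and (1.2) gives
$$\mathbb E\,V(y(t))\le2\,\mathbb E\,U(y(t))\le3e^{-t/3}V(y(0))+6C_0\beta+\tfrac32\beta^2 .$$
The proof is complete. ◁

**Proof of Theorem 3:** We use pulses so rare that they cannot be distinguished from the noise. The estimate in Step 2 is the second-moment method of signal detection theory (see [7]).

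Set $X(t)=w(t)+\int_0^td(s)\,ds$. The pair $(y-X,\zeta)$ solves an ordinary differential equation driven by $X$. Hence $(y(t),\zeta(t))$ is a fixed measurable function of the path of $X$ on $[0,t]$. For bounded deterministic $d$, the law of $X$ on a finite interval is equivalent to Wiener measure by Girsanov's theorem. So the solution is global for every such $d$.

Let $\alpha=\delta/3$. Choose $c>0$ such that, for $d\equiv0$,
$$\mathbb P\big(|(y(t),\zeta(t))|\le c\big)\ge1-\alpha\quad\text{for all }t\ge0. \tag{4.15}$$

<u>*Step 1: one pulse.*</u> Set $a=K+c+2$, and let $C$ bound $|k|+|h|$ on the closed ball of radius $c+a+2$. Choose $\tau\in(0,1]$ such that
$$C\tau<1,\qquad\mathbb P\Big(\max_{0\le t\le\tau}|w(t)|\le1\Big)\ge1-\alpha .$$
Suppose that $|(y(t_0),\zeta(t_0))|\le c$, and that $d=a/\tau$ and $|w-w(t_0)|\le1$ on $[t_0,t_0+\tau)$. Then the solution stays in that ball up to time $t_0+\tau$, and $y(t_0+\tau)>-c+a-2=K$. Consequently, for every deterministic $d$ with such a pulse at $t_0$,
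$$\mathbb P\big(|y(t_0+\tau)|>K\big)\ge\mathbb P\big(|(y(t_0),\zeta(t_0))|\le c\big)-\alpha. \tag{4.16}$$

<u>*Step 2: hiding the pulses.*</u> For integers $t\ge0$ define
$$E_t=\exp\Big(\frac a\tau\big(X(t+\tau)-X(t)\big)-\frac{a^2}{2\tau}\Big).$$
Under Wiener measure these variables are independent, with mean $1$ and variance $v=e^{a^2/\tau}-1$. Partition the non-negative integers into consecutive finite blocks $I_1,I_2,\dots$ whose sizes $N_i$ satisfy
$$\prod_{i\ge1}(1+v/N_i)\le1+\alpha^2 .$$
Choose $t_i$ uniformly at random from $I_i$, independently of each other and of $w$. Let $d=a/\tau$ on the intervals $[t_i,t_i+\tau)$ and $d=0$ elsewhere.

Fix $j$ and $t_j$. For fixed $t_1,\dots,t_{j-1}$, the law of $X$ on $[0,t_j]$ has density $\prod_{i<j}E_{t_i}$ with respect to Wiener measure. After averaging over $t_1,\dots,t_{j-1}$, the density becomes
$$D_j=\prod_{i<j}\Big(\frac1{N_i}\sum_{t\in I_i}E_t\Big).$$
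Under Wiener measure,
$$\mathbb E(D_j-1)^2=\prod_{i<j}(1+v/N_i)-1\le\alpha^2,$$
and so $\mathbb E|D_j-1|\le\alpha$. By (4.15), the averaged probability of the event $|(y(t_j),\zeta(t_j))|\le c$ is at least $1-2\alpha$.

Let $\pi_j\in[0,1]$ be the probability that $|y(t_j+\tau)|>K$, regarded as a function of the sequence $(t_i)$. By (4.16), the average of $\pi_j$ over the sequences is at least $1-3\alpha=1-\delta$ for every $j$. Fatou's lemma, applied to $1-\pi_j$, shows that the average of $\limsup_j\pi_j$ is at least $1-\delta$. Hence some sequence $(t_i)$ satisfies $\limsup_j\pi_j\ge1-\delta$. The corresponding disturbance is deterministic, is bounded by $a/\tau$, and satisfies (2.11). The proof is complete. ◁
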